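# Counting Nested Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the nested convex hulls from which a perceptron chain of width one is built. The data are $N$ uniform random points in a convex body of fixed dimension $d\ge2$, labelled without noise by a compact region with $C^2$ boundary in its interior. Only two things can happen. If the boundary is itself a nest of convex surfaces, the number of hulls is bounded. For every other such boundary it is of order $N^{2/(d+2)}$, with probability tending to one, and the best classifier made of $k$ nested convex regions has error of order $1/k$. We also find the constant for the XOR problem given by the diagonals of a square, where the number of hulls is asymptotic to $\sqrt{N/(2\pi)}$.

## 1 Motivation

Suppose that every point of a training set is blue or yellow. Rojas [1] showed that the two colours can be separated by a chain of perceptrons in which each unit sees only the input and one bit from its predecessor. The weights come from a geometric procedure. We take the convex hull $R_1$ of the blue points, then the hull $R_2$ of the yellow points in $R_1$, then the hull $R_3$ of the blue points in $R_2$, and continue until nothing is left. Each hull becomes one module of the chain, and the chain recognizes $R_1-R_2+R_3-\cdots$.

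It is remarked in [1] that the hulls may shrink very slowly. How many hulls are there when the data come from a fixed, well-behaved picture?

For a blue ring, two are enough. Now take two equal blue discs, side by side. The first hull looks like a stadium, and the second like a rectangle with its corners on the two circles. This rectangle is the convex hull of its blue part and also of its yellow part. With a continuum of data the procedure would be stuck. With finitely many data it advances only through the gaps between the points. We will see that every smooth picture behaves either like the ring or like the two discs.

The input space is a convex body $\Omega\subset\mathbb R^d$, with $d\ge2$. A *nested classifier of depth $k$* is a sequence of convex sets
$$\Omega=R_0\supset R_1\supset\dots\supset R_k\supset R_{k+1}=\emptyset ,$$
where empty sets are allowed. The *colour of $j$* is blue for odd $j$ and yellow for even $j$, and the classifier gives this colour to the *layer* $R_j\setminus R_{j+1}$. Its *error* is the volume of the misclassified set. We write $E_k$ for the infimum of the error at depth $k$. Requiring the regions to be cut out by finitely many perceptrons does not change $E_k$, since convex sets can be approximated by polytopes. We write $k_N$ for the number of nonempty hulls produced from $N$ independent uniform points of $\Omega$.

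Except in Section 3, the blue class is a compact region $A$ in the interior of $\Omega$. Its boundary $\Sigma$ is a nonempty $C^2$ hypersurface, possibly disconnected, with blue on one side and yellow on the other. We call $\Sigma$ a *nest* if it is the union of the boundaries of convex bodies $K_1,\dots,K_p$, each in the interior of the preceding one. The letters $c$ and $C$ denote positive constants which may depend on $\Omega$ and $A$. The main result is the following alternative.

**Theorem.** *If $\Sigma$ is a nest of $p$ surfaces, then $E_p=0$ and $k_N\le p$ almost surely. If $\Sigma$ is not a nest, then*
$$c/k\le E_k\le C/k\qquad\text{for all }k\ge1,$$
*and, with probability tending to one,*
$$c\,N^{2/(d+2)}\le k_N\le C\,N^{2/(d+2)}.$$

We first solve one example asymptotically. Then we prove the upper bounds, and finally the lower bounds.

## 2 Walking through the hulls

A vertex of the hull $R_j$ is a training point with the colour of $j$. It is not a convex combination of other points of $R_j$, so it does not belong to $R_{j+1}$. Therefore the procedure stops. It classifies the training set correctly, because a training point in $R_j$ with the colour of $j+1$ is always taken into $R_{j+1}$.

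No other nested classifier does this with fewer regions. Let $(R'_j)$ be correct on the training set, and assume $R_{j-1}\subset R'_{j-1}$. The training points in $R_{j-1}$ with the colour of $j$ cannot lie in $R'_{j-1}\setminus R'_j$, so $R_j\subset R'_j$. Thus **$k_N$ is the least depth of a nested classifier which is correct on the training set.** In particular, adding training points never decreases the number of hulls.

This already settles the case of a nest. The bodies $K_1,\dots,K_p$ form a nested classifier which is correct outside the null set $\Sigma$.

For upper bounds we will walk outwards through the hulls. Start at a vertex of the last hull. At a vertex $x$ of $R_j$, with $j\ge2$, choose any linear function $\ell$. Since $x\in R_{j-1}$, some vertex $y$ of $R_{j-1}$ satisfies $\ell(y)\ge\ell(x)$, and we move to $y$. The *walk* visits $k_N$ distinct training points of alternating colours. Notice that we are free to choose $\ell$ at every step.

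## 3 Crossing lines

Let $\Omega=[-1,1]^2$, and let $x$ be blue when $|x_1|>|x_2|$. This is the XOR of two linear cuts. For the moment, let the data be a Poisson process of intensity $\lambda$. All terms $o(1)$ in this section tend to zero in probability as the intensity grows.

We need an auxiliary problem. Take a Poisson process of intensity $\mu$ in a plane with coordinates $(X,Y)$. Colour a point blue if $X>Y$ and yellow otherwise, and assign to it the interval with endpoints $X$ and $Y$. A *string* is a sequence of points of alternating colours in which each interval lies to the right of the preceding one.

A longest string inside $[t',t]$, with a given first colour, is found greedily: always take the admissible interval which ends first. By induction, the $i$th greedy interval ends no later than the $i$th interval of any competitor. The admissible points which end within distance $s$ of the current position fill a triangle of area $s^2/2$, and different steps inspect disjoint regions. Hence the advances are independent, with tail $e^{-\mu s^2/2}$ and mean $\sqrt{\pi/(2\mu)}$. By the law of large numbers, the longest string has
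$$\big(\sqrt{2/\pi}\,(t-t')+o(1)\big)\sqrt\mu \tag{1}$$
points. Prescribing the first or last colour costs at most one point. Using a fine grid of endpoints, we see that (1) holds simultaneously for all subintervals of $[0,1]$.

Fix $0<\tau\le1/2$ and $0<\varepsilon<1$, and put
$$X=\frac{|x_1|+\tau|x_2|}{1+\tau},\qquad Y=\frac{|x_2|+\tau|x_1|}{1+\tau},\qquad F=\max(X,Y)\le1 .$$
This map preserves colours. It takes the data in each quadrant to part of a Poisson process of intensity $\mu=\lambda(1+\tau)/(1-\tau)$.

During the walk we choose the linear function which agrees with $F$ near the current point $x$. By symmetry, suppose that $x$ is blue and lies in the first quadrant, so that $\ell(y)=(y_1+\tau y_2)/(1+\tau)$. The next point $y$ is yellow, and
$$Y(y)>X(y)\ge\ell(y)\ge F(x).$$
The whole walk is therefore a string.

Changing quadrant is expensive. If $y_2<0$, then $\ell(y)\le\frac{1-\tau}{1+\tau}|y_1|\le\frac{1-\tau}{1+\tau}F(y)$. If $y_1<0$, then $\ell(y)\le\tau F(y)$. In both cases $F(y)\ge(1+\tau)F(x)$.

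So the part of the walk with $F>\varepsilon$ splits into a bounded number of strings. Each lies in a single quadrant, and they occupy non-overlapping subintervals of $[0,1]$. The part with $F\le\varepsilon$ is a string in the superposition of the four quadrants, which has intensity at most $4\mu$. By (1), the number of hulls is at most
$$\big(\sqrt{2/\pi}+2\varepsilon+o(1)\big)\sqrt\mu .$$

For the opposite bound we tilt the other way. In the first quadrant define $(X,Y)$ by
$$x_1=\frac{X+\tau Y}{1+\tau},\qquad x_2=\frac{Y+\tau X}{1+\tau},$$
and use reflections for the other quadrants. The intensity is now $\mu=\lambda(1-\tau)/(1+\tau)$. Divide $[\varepsilon,1]$ into equal intervals of length $\eta\le\tau\varepsilon$, and let $[t',t]$ be one of them. A string inside $[t',t]$ consists of data points in the corner square $[t',t]^2$. The line through two consecutive points has slope between $\tau$ and $1/\tau$.

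Assume that $R_j\supset[-t,t]^2$. In each of the four corner squares take a string of $m$ points, read from the outside inwards and starting with the colour of $j+1$. We claim that $R_{j+i}$ contains the $i$th point of all four strings. This is clear for $i=1$. If it holds for $i$, then $R_{j+i}$ has a point in each corner square, so it contains $[-t',t']^2$.

In the first quadrant, follow the ray from the $i$th point through the $(i+1)$st. When the second of its two coordinates has dropped to $t'$, the other has dropped by at most $\eta/\tau\le t'$. The ray has then reached $[-t',t']^2$, and it has already passed through the $(i+1)$st point. That point is therefore in $R_{j+i}$, and its colour puts it in $R_{j+i+1}$. The other quadrants are symmetric, and the claim follows.

In particular, $R_{j+m}\supset[-t',t']^2$. Start with $R_0=\Omega$ and apply (1) to each interval in turn. There are at least
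$$\big(\sqrt{2/\pi}\,(1-\varepsilon)-o(1)\big)\sqrt\mu$$
hulls.

Now let $\tau$ and $\varepsilon$ tend to zero. A sample of size $N$ lies, with probability tending to one, between Poisson samples of intensities $(1\pm\varepsilon)N/4$, and the number of hulls is monotone. We conclude that **for this XOR problem,**
$$k_N/\sqrt N\ \longrightarrow\ 1/\sqrt{2\pi}\qquad\text{in probability.}$$

## 4 Sweeping smooth regions

In the example, the colour of a point told us which of two convex functions was larger. The same can be arranged for any smooth boundary.

The signed distance to $\Sigma$ is $C^2$ near $\Sigma$ [2, Lemma 14.16]. Truncate it smoothly and multiply it by a small constant. We obtain a $C^2$ function $\varphi$ which is positive inside $A$, negative outside $A$, and has Hessian of norm at most $1$. On $\Omega$, the value $|\varphi|$ is comparable to the distance from $\Sigma$. Put
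$$g_\pm(x)=|x|^2\pm\varphi(x),\qquad F=\max(g_+,g_-)=|x|^2+|\varphi|.$$
The Hessians of $g_+$ and $g_-$ are at least the identity. Blue points have $F=g_+$, and yellow points have $F=g_-$.

Let $t_0=\max_\Omega F$ and $t_j=t_0-j\delta$. Choose $\delta=C/k$ so that $t_{k+1}$ is below both functions on $\Omega$. Starting with $R_0=\Omega$, define
$$R_j=\{x\in R_{j-1}: g(x)\le t_j\},$$
where $g=g_-$ for odd $j$ and $g=g_+$ for even $j$. On the layer $R_{j-1}\setminus R_j$, the function belonging to the layer's colour exceeds $t_j$, while the other is at most $t_j+\delta$. A point can be misclassified only if $2|\varphi|<\delta$. Hence
$$E_k\le C/k. \tag{2}$$

Now consider the walk. At a point $x$, let $g$ be the function belonging to its colour, and choose $\ell(y)=\nabla g(x)\cdot y$. The next point $y$ has the other colour, so $F(y)=g(y)+2|\varphi(y)|$. Strong convexity gives
$$F(y)-F(x)\ \ge\ \tfrac12|y-x|^2+2|\varphi(y)|. \tag{3}$$
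Call any $y\in\Omega$ satisfying (3) a *successor* of $x$. We will show that long sequences of successors are unlikely to occur in the sample.

Some care is needed where the level sets of $|x|^2$ are tangent to $\Sigma$. Choose the origin so that the restriction of $|x|^2$ to $\Sigma$ has only nondegenerate critical points. Almost every choice works, by Sard's theorem for the $C^1$ map $(p,t)\mapsto p+t\,n(p)$, where $n$ is the unit normal (see [3, §6]).

Let $\gamma(t)$ be the distance from $t$ to the finite set of critical values. The gradient of $|x|^2$ along $\Sigma$ at a point $p$ has length at least $c\sqrt{\gamma(|p|^2)}$. Indeed, near a critical point $p_0$ this length is at least $c|p-p_0|$, while $\gamma(|p|^2)\le C|p-p_0|^2$. Elsewhere the bound follows from compactness.

Fix $x$, write $\gamma=\gamma(F(x))$, and let $0<\Delta\le\max_\Omega F$. We claim that the successors with $F(y)-F(x)\le\Delta$ have volume at most
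$$C\,\Delta^{(d+2)/2}(\gamma+\Delta)^{-1/2}. \tag{4}$$
By (3), such a successor is within $C\Delta$ of $\Sigma$, and its nearest point on $\Sigma$ belongs to
$$S=\big\{p\in\Sigma:\ |p-x|\le C\sqrt\Delta,\ \ \big||p|^2-F(x)\big|\le C\Delta\big\}.$$
The volume in question is thus at most $C\Delta$ times the area of $S$. Let $C_1$ be a large constant. If $\gamma\le C_1\Delta$, the obvious area bound $C\Delta^{(d-1)/2}$ gives (4).

If $\gamma>C_1\Delta$, then $\Delta$ is small. Assuming $S$ is nonempty, write $\Sigma$ as a graph over the tangent hyperplane at a point of $S$. The set $S$ projects into a disc of radius $C\sqrt\Delta$. At the centre, the gradient of $|p|^2$ has length at least $c\sqrt\gamma$, and over the disc it changes by at most $C\sqrt\Delta$. For $C_1$ large, the derivative in one fixed direction therefore stays above $c\sqrt\gamma/2$. Every line in that direction meets the projection of $S$ in length at most $C\Delta/\sqrt\gamma$. The area of $S$ is at most $C\Delta^{(d-2)/2}\cdot\Delta/\sqrt\gamma$, and (4) follows again.

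We remove the factor involving $\gamma$ by changing the scale of $F$. Put
$$G(x)=\int_0^{F(x)}\gamma(t)^{-1/(d+2)}\,dt .$$
The singularities are integrable, so $0\le G\le B$ on $\Omega$ for some constant $B$. If $F(y)-F(x)=\Delta$, then
$$G(y)-G(x)\ge\Delta(\gamma+\Delta)^{-1/(d+2)}.$$
The right side is continuous and increasing in $\Delta$, and its power $(d+2)/2$ is the expression in (4). Consequently, the successors with $G(y)-G(x)\le u$ have volume at most $Cu^{(d+2)/2}$. Integrating in $u$, we get for all $x$ and all $\beta>0$
$$\frac1{\operatorname{vol}\Omega}\int_{\text{successors of }x}e^{-\beta(G(y)-G(x))}\,dy\le C_2\,\beta^{-(d+2)/2}.$$

Along any sequence of successors, the increments of $G$ add up to at most $B$. The expected number of such sequences consisting of $k$ distinct sample points is therefore at most
$$N e^{\beta B}\big(C_2N\beta^{-(d+2)/2}\big)^{k-1}.$$
Take $\beta=(eC_2N)^{2/(d+2)}$ and $k=\lceil(B+1)\beta\rceil+1$. The expectation is at most $Ne^{-\beta}$, which tends to zero. Since the walk is a sequence of $k_N$ successive points of this kind, we have shown that
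$$k_N\le CN^{2/(d+2)}\quad\text{with probability tending to one.} \tag{5}$$

## 5 Locked boundaries

The two discs are difficult because a polygon can have all its corners on the boundary, with both colours entering it at each corner. In general, call a finite set $P\subset\Sigma$ a *lock* if the tangent hyperplane $T_y$ of $\Sigma$ at every $y\in P$ meets the interior of $\operatorname{conv}P$.

Assume that $\Sigma$ is not a nest. If the boundary of its convex hull is contained in $\Sigma$, then that boundary is a component of $\Sigma$, and all other components lie inside it. Remove it and repeat. This cannot exhaust $\Sigma$. We therefore reach a nonempty union $\Sigma'$ of components whose convex hull has a boundary point outside $\Sigma'$.

Let $H$ be a supporting hyperplane at that point. The point lies in the convex hull of $H\cap\Sigma'$, so this compact set is not convex. It contains two points $p\ne q$ such that the open segment between them misses $\Sigma'$. Think of $H$ as horizontal, with $\Sigma'$ below it. It is tangent to $\Sigma'$ at both points.

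Look at the vertical plane through $p$ and $q$, with coordinates $p=(0,0)$ and $q=(D,0)$. For a small $b\le D/3$, the surface contains two arcs
$$(t,\alpha_1(t)),\qquad (D-t,\alpha_2(t)),\qquad 0\le t\le b .$$
Each $\alpha_i$ is $C^2$, is negative on $(0,b]$, and satisfies $\alpha_i(0)=\alpha_i'(0)=0$. Along these arcs, the tangent hyperplanes of $\Sigma$ cut our plane in the tangent lines of the arcs.

By Sard's theorem we can choose $\theta>0$ such that $-\theta$ is a regular value of both $\alpha_i'$, and so small that $\alpha_i(b)+\theta b<0$. The function $\alpha_i(t)+\theta t$ then has a positive maximum at an interior point $t_i$. At that point,
$$\alpha_i'(t_i)=-\theta,\qquad \alpha_i''(t_i)<0,\qquad -\theta b<\alpha_i(t_i)<0 .$$
Let $p_1$ and $q_1$ be the corresponding points of the two arcs. Their horizontal distance exceeds $b$. At the abscissa of $q_1$, the tangent line at $p_1$ has therefore fallen below height $-\theta b$. So $q_1$ is strictly above $T_{p_1}$. In the same way, $p_1$ is strictly above $T_{q_1}$.

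Add a point $p_2$ very close to $p_1$ on the first arc. By strict concavity, each of $p_1,p_2$ is strictly below the tangent at the other, and $q_1$ is strictly above both tangents. Add $q_2$ near $q_1$ in the same way. Each of the four tangent hyperplanes now has some of the four points strictly on either side.

Finally, add $d-1$ points of $\Sigma$ very close to $p_1$, in linearly independent tangent directions. Together with $p_1$ and $q_1$ they affinely span $\mathbb R^d$. Their tangent hyperplanes still separate $p_2$ strictly from $q_1$. The resulting set has a hull with interior points, and every one of its tangent hyperplanes passes through that interior. We have proved that **every boundary which is not a nest contains a lock.**

## 6 Thin layers

Fix a lock $P$. For each $y\in P$ choose $z_y\ne y$ in $T_y$ and in the interior of $\operatorname{conv}P$. Choose $r>0$ so that all balls $B(z_y,2r)$ lie in $\operatorname{conv}P$. Let $Z$ be the union of the closed balls $B(z_y,r)$.

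A convex set $R$ which does not contain $Z$ must miss one of the open balls $B(y,r)$, $y\in P$. To see this, take $z\in Z\setminus R$ and a unit vector $\nu$ with $\nu\cdot x\le\nu\cdot z$ on $R$. Since $z+r\nu\in\operatorname{conv}P$, some $y\in P$ has $\nu\cdot y\ge\nu\cdot z+r$. The open ball around this $y$ misses $R$.

Near each $y\in P$ use orthonormal coordinates $(s,v,u)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, centred at $y$, in which $T_y=\{u=0\}$ and $z_y=(a,0,0)$ with $a>0$. Locally $\Sigma$ is a graph $u=\psi(s,v)$. Put $h=u-\psi(s,v)$, and write $[s,v,h]$ for the point with these coordinates. This change of coordinates preserves volume.

Choose a large constant $M\ge1$, then a small $\rho>0$, and then a cube $V\subset\mathbb R^{d-2}$, centred at zero, with $M\operatorname{diam}V\le\rho/8$. For $d=2$, the cube is a point and $|V|=1$. Consider the box
$$Q_y=\{[s,v,h]:\ |s|\le\rho,\ v\in V,\ |h|\le\rho\}.$$
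For small $\rho$ we have $\rho<a$, the box lies in $\Omega$ and in the open ball $B(y,r)$, and $|\nabla\psi|\le1/M$ on its base. The colour in the box is determined by the sign of $h$.

Every convex set $R\supset Z$ has the following *cone property*. If $x=[s,v,h]$ and $\tilde x=[\tilde s,\tilde v,\tilde h]$ are in $Q_y$, then
$$x\in R\ \text{ and }\ \tilde s-s\ge M\big(|\tilde v-v|+|\tilde h-h|\big)\quad\Longrightarrow\quad\tilde x\in R. \tag{6}$$
Indeed, the assumption gives $|\tilde v-v|+|\tilde u-u|\le3(\tilde s-s)/M$. The ray from $x$ through $\tilde x$ meets the hyperplane $s=a$ beyond $\tilde x$, at distance at most $|x-y|+3(a+\rho)/M$ from $z_y$. For $M$ large and $\rho$ small this is less than $r$, and (6) follows by convexity.

Now take any nested classifier of depth $k$. Its first region which does not contain $Z$ misses some box $Q=Q_y$, and so do all later regions. Thus all its regions satisfy (6) in $Q$, the later ones vacuously. Define the *front* of $R_j$ by
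$$\sigma_j(v)=\inf\{s\in[-\rho,\rho]:[s,v,0]\in R_j\},$$
with $\inf\emptyset=\rho$. By (6), the fronts are $M$-Lipschitz. They satisfy
$$-\rho=\sigma_0\le\sigma_1\le\dots\le\sigma_{k+1}=\rho.$$

Again by (6), a point of $Q$ with $s>\sigma_j(v)+M|h|$ lies in $R_j$. A point with $s<\sigma_{j+1}(v)-M|h|$ does not lie in $R_{j+1}$, since otherwise $[s+M|h|,v,0]$ would lie there too. Let $\bar\sigma_j$ be $\sigma_j$ clipped to $[-\rho/2,\rho/2]$. It follows that layer $j$ contains the set
$$\bar\sigma_j(v)+M|h|<s<\bar\sigma_{j+1}(v)-M|h|,\qquad v\in V. \tag{7}$$

For each $v$, this set is a diamond with one blue half and one yellow half. The layer has only one colour, so one half is misclassified. That half has area $w_j(v)^2/(4M)$, where $w_j=\bar\sigma_{j+1}-\bar\sigma_j$. The $k+1$ widths add up to $\rho$, and the Cauchy–Schwarz inequality gives
$$E_k\ge\frac{|V|\,\rho^2}{4M(k+1)}. \tag{8}$$

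A classifier which is correct on the sample must place all these misclassified half-diamonds in gaps between the sample points. We will show that it has too few choices to do so when $k$ is small.

Suppose first that $d\ge3$. If a front $\sigma$ takes no value in $(-\rho/2,\rho/2)$, its clipped version is constant. Otherwise $|\sigma|\le5\rho/8$ throughout $V$. In that case take two points $[s_i,v_i,0]$ of the region, with $s_i$ slightly above $\sigma(v_i)$. Their Euclidean midpoint $[s_*,v_*,h_*]$ belongs to the region, and since $\psi$ is $C^2$,
$$|h_*|\le C_3\big(|s_1-s_2|^2+|v_1-v_2|^2\big).$$
The constant $C_3$ does not depend on $\rho$, so we may assume that $\rho$ was chosen small enough to give $M|h_*|\le\rho/4$. Then (6) yields $\sigma(v_*)\le s_*+M|h_*|$. Let $s_i$ decrease to $\sigma(v_i)$ and use the Lipschitz bound:
$$\sigma\Big(\frac{v_1+v_2}2\Big)\le\frac{\sigma(v_1)+\sigma(v_2)}2+C_4|v_1-v_2|^2 .$$
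Therefore $\sigma(v)+4C_4|v|^2$ is convex.

We now use Bronshtein's theorem [4]. On a fixed cube in $\mathbb R^n$, $n\ge1$, consider the convex functions whose absolute values and Lipschitz constants have a fixed bound. For $0<\eta\le1$, there is a list of at most $\exp(C\eta^{-n/2})$ functions which approximates every one of them uniformly within $\eta$.

Apply this with $n=d-2$ and $\eta=\rho/(8(k+1))$. Each clipped front is within $\eta$ of a function $f_j$ from a fixed list of size $\exp(Ck^{(d-2)/2})$. There are at most
$$\exp(Ck^{d/2})$$
choices for $(y,f_0,\dots,f_{k+1})$.

The same count holds for $d=2$. The fronts are then numbers, which we round down to multiples of $\eta$. We obtain a nondecreasing sequence of $k+2$ terms with $O(k)$ possible values, and there are only $2^{O(k)}$ such sequences.

In (7), replace $\bar\sigma_j$ by $f_j+\eta$ and $\bar\sigma_{j+1}$ by $f_{j+1}-\eta$. Each diamond shrinks, but loses at most $4\eta$ of its width. The remaining widths add up to at least $\rho/2$. Let $W$ be the union of the misclassified halves of the smaller diamonds. As in (8), its volume is at least $c/k$.

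The set $W$ is determined by $(y,f_0,\dots,f_{k+1})$. If the classifier is correct on the sample, $W$ contains no sample point. For a fixed $W$ this has probability at most $e^{-cN/k}$. Summing over all choices which arise from some classifier, we obtain
$$\Pr(k_N\le k)\le\exp\big(Ck^{d/2}-cN/k\big).$$
For $k=\lfloor c'N^{2/(d+2)}\rfloor$, with $c'$ small enough, the right side tends to zero. Together with (2), (5) and (8), this completes the proof of the theorem.

## 7 Discussion

The closest known result concerns points without colours. If we repeatedly delete the vertices of the convex hull of $N$ uniform points in a ball, the expected number of layers is of order $N^{2/(d+1)}$. This is due to Dalal [5], and Calder and Smart [6] found the limit shape. The walk of Section 2 is a two-coloured version of the argument behind their peeling game.

Those results do not give the count for two classes, because a single hull can discard a large region of one colour at once. The delay occurs only where the hull crosses $\Sigma$. Informally, an ordinary cap of depth $\delta$ has width $\sqrt\delta$ in $d-1$ directions. At a corner on $\Sigma$, one of these widths is reduced to $\delta$. Setting the volume $\delta^{(d+2)/2}$ equal to $1/N$ explains the new exponent.

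Alternating convex hulls are also used in solid modelling, under the name "alternating sum of volumes", and it is known that they need not converge for polyhedra [7]. The theorem identifies the smooth regions which have a finite description by nested convex sets, and gives the order of the error for all the others. Classifiers which cut off one half-space after another are known in learning theory as threshold decision lists [8].

Several of our tools are borrowed. The optimality of the greedy hulls is the usual argument for difference chains of sets. The greedy computation (1) is a coloured variant of the one used by Justicz, Scheinerman and Winkler for disjoint random intervals [9]. Writing a smooth function as a difference of convex functions is classical [10], as is combining an entropy bound with a union bound.

The theorem also says something about unseen points. If $\Sigma$ is not a nest, (5) and (8) show that the hull classifier has error at least $cN^{-2/(d+2)}$, with probability tending to one. This is slower than the minimax rate $N^{-2/(d+1)}$ for recovering regions with twice differentiable boundaries [11]. We have not proved a matching upper bound for this error. Nor have we shown that $k_N/N^{2/(d+2)}$ converges, except in the XOR example, whose boundary is not smooth.

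Notice, finally, that a cleverer choice of regions cannot reduce the number of modules, since the hull procedure already uses as few as possible. Passing one bit from stage to stage is enough to separate any training set. But for a smooth picture which is not a nest of convex surfaces, the number of modules must grow as a power of the amount of data.
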